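# On Integer Programming with Few Violated Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many different optima can an integer program in $d$ variables take when at most $k$ of its constraints are deleted? For fixed $d$, the theory of LP-type problems gives $O(k^{2^d-1})$, whereas for real variables the answer is $\Theta(k^d)$. We show that the true exponent is quadratic in $d$. For a linear objective on a bounded domain, the number is $O(k^{d^2})$ for arbitrary closed convex constraints, and it can be $\Omega(k^{d(d-1)/2+1})$ for half-spaces. For $n$ half-spaces with $L$-bit coefficients, a Monte Carlo algorithm nevertheless finds the best of these optima in expected time $O(nk^{2d})L^{O(1)}$. We also reduce the bound in Doignon's theorem with tolerance $k$, for half-spaces, from $O(k^{2^d-1})$ to $O(k^{2d+1})$.

## 1. Introduction

*Integer Programs with Outliers.* We consider the following problem in a fixed dimension $d$:

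> Given $n$ linear inequalities, a linear objective function, and an integer $k$, find the best integer point of a given box that satisfies all but at most $k$ of the inequalities.

For $k=0$ it can be solved in expected time linear in $n$, by the algorithms of Lenstra [16] and Clarkson [9]. For real variables, Matoušek [17] gave an $O(nk^{d+1})$ algorithm, and Chan [7] found faster ones in dimensions 2 and 3.

Two known methods suggest themselves for integer variables. One is to search for lattice points in all cells of the arrangement that violate at most $k$ inequalities. There can be of order $n^{\lfloor d/2\rfloor}k^{\lceil d/2\rceil}$ such cells [11], which is at least quadratic in $n$ for $d\ge4$. The other is the general algorithm of [17] for LP-type problems. It is linear in $n$, but on an integer program it may visit $\Omega(k^{2^d-1})$ bases, however the degeneracies are removed (Example 2.2).

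We keep the linear dependence on $n$ and make the exponent of $k$ linear in $d$. Throughout, $k\ge1$, and implicit constants depend only on $d$.

**Theorem 1.1.** *Let $d$ be fixed. Suppose that a box in $\mathbb R^d$, $n$ closed half-spaces, and a linear objective function are given by integers of at most $L$ bits. A randomized algorithm with expected running time $O(nk^{2d})L^{O(1)}$ finds an optimal lattice point among those in the box that violate at most $k$ of the half-spaces, or reports that there is none. Its answer is correct with probability at least $2/3$.*

The exponent $2d$ is smaller than $2^d-1$ for $d\ge3$. We claim no gain over the arrangement method for $d\le3$.

*Local Optima.* The algorithm of [17] rests on a counting fact: by deleting at most $k$ constraints from a linear program in $\mathbb R^d$, one obtains only $O(k^d)$ different optima, whatever the value of $n$. We call these the *local optima of level at most $k$*.

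The exponent in that bound is the maximum size of a feasible basis, which comes from Helly's theorem. For integer programs, Doignon's theorem [13] replaces $d$ by $2^d-1$, and bases of this size do occur. To our knowledge, it has not been asked whether the number of local optima really grows with this exponent. It turns out that neither $d$ nor $2^d-1$ is right in general.

**Theorem 1.2.** *Let $d$ be fixed. Consider the minimization of a linear function, with ties broken lexicographically, over the lattice points of a compact convex domain in $\mathbb R^d$.*

(i) *Any finite family of closed convex constraints has $O(k^{d^2})$ local optima of level at most $k$.*

(ii) *For every $k$ there are a box and a finite family of half-spaces with $\Omega(k^{d(d-1)/2+1})$ local optima of level at most $k$, for every objective function.*

Already in dimension 3, then, an integer program can have of order $k^4$ local optima, against $k^3$ for a linear program. Both bounds also hold for the number of inclusion-maximal subsystems that have an integer solution in the domain and omit at most $k$ constraints.

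*Paper Overview and Further Results.* Section 2 fixes the terminology and proves Theorem 1.2. Section 3 proves Theorem 1.1. The algorithm avoids listing all local optima because subsystems of maximum cardinality are much rarer than inclusion-maximal ones.

**Theorem 1.3.** *Let $H$ be a finite family of closed half-spaces in $\mathbb R^d$, and let $\Delta$ be a compact convex set. Suppose that the least number of half-spaces violated by a lattice point of $\Delta$ is at most $k$. Then the lattice points of $\Delta$ attaining this minimum have only $O(k^{2d})$ different sets of violated half-spaces. There are examples with $\Omega(k^d)$ such sets.*

This has a Helly-type consequence. Let $T_d(k)$ be the least $T$ with the following property: if every lattice point lies outside more than $k$ members of a finite family of closed half-spaces in $\mathbb R^d$, then the same holds for a subfamily of size at most $T$.

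**Corollary 1.4.** *For fixed $d\ge2$ we have $T_d(k)=O(k^{2d+1})$ and $T_d(k)\ge\binom{k+d-1}{d-1}$. For closed convex sets in place of half-spaces, the corresponding number is $O(k^{d^2+1})$.*

The earlier bound was $O(k^{2^d-1})$. It follows from the tolerant Helly theorem of Montejano and Oliveros [18] and an estimate of Tuza [21]; see [1, Theorem 2.57]. The results on sampling with removal in [10] and on sampling for integer programs in [12] likewise depend on the basis size or the Helly number. Closest in spirit to our work is the theorem of Bárány and Matoušek [4] that the fractional Helly number of convex lattice sets is only $d+1$.

Our proofs use several known ideas. Counting local optima by sampling is due to Clarkson and Shor [11] and Mulmuley [19], and recursion on lattice hyperplanes is due to Lenstra [16]. Units of totally real fields were used by Bárány, Howe, and Lovász [2] to construct integer hulls with many vertices. Lemma 3.1 is a variant of John's theorem [15], modeled on the containment of caps in enlarged Macbeath regions [3].

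## 2. Local Optima

### 2.1. Basic Definitions and Tools

Our arguments proceed by induction on the dimension, so we work in $\mathbb R^m$ with $m\le d$.

An *instance* consists of a compact convex *domain* $\Delta\subset\mathbb R^m$ and a finite family $H$ of closed convex sets, the *constraints*. Repetitions are allowed. For $G\subseteq H$ and $x\in\mathbb R^m$ put

$$
\mathcal F(G)=\Delta\cap\bigcap G,\qquad V(x)=\{h\in H: x\notin h\}.
$$

The *level* of $x$ is $|V(x)|$. A *$\rho$-sample* of a family contains each member independently with probability $\rho$.

Since $\Delta\cap\mathbb Z^m$ is finite, a linear objective with lexicographic tie-breaking can be replaced by an affine function $\ell$ that is injective on this set. Let $w(G)$ be the lattice point of $\mathcal F(G)$ minimizing $\ell$, or $\infty$ if there is none. A lattice point $p\in\Delta$ is a *local optimum* if

$$
p=w(H\setminus V(p)).
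$$

If $p=w(G)$, then $G\subseteq H\setminus V(p)$, and so $p$ is a local optimum. Hence the local optima of level at most $k$ are exactly the finite values $w(G)$ with $|H\setminus G|\le k$. If $G$ is inclusion-maximal subject to $w(G)\ne\infty$, then $G=H\setminus V(w(G))$, so different maximal subsystems give different local optima.

A *lattice hyperplane* has an equation $u\cdot x=c$, where $u\in\mathbb Z^m$ is primitive and $c\in\mathbb Z$. Choosing lattice coordinates on it, we can restrict an instance to it and obtain an instance of dimension $m-1$. A local optimum on the hyperplane remains a local optimum of the same level.

The *width* of a compact set $Q$ in direction $u$ is $\max_Q u\cdot x-\min_Q u\cdot x$. We use Khinchine's theorem in the following form (see [5]).

**Flatness Theorem.** *There is a constant $\omega=\omega(d)$ such that, for $1\le m\le d$, every nonempty compact convex set in $\mathbb R^m$ without lattice points has width at most $\omega$ in some primitive integer direction.*

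For sets with empty interior, this follows by applying the usual statement to a small neighborhood. We also need a standard form of Helly's theorem.

**Lemma 2.1.** *Let $\varphi$ be a concave function on a convex subset $Z$ of a $\delta$-dimensional affine space. Let $G$ be a finite family of convex sets with a common point in $Z$. Then there is a $B\subseteq G$ with $|B|\le\delta$ such that $\varphi$ has the same supremum on $Z\cap\bigcap B$ as on $Z\cap\bigcap G$.*

*Proof.* Let $Z^+$ be the convex subset of $Z$ on which $\varphi$ exceeds the latter supremum. The family $G\cup\{Z^+\}$ has empty intersection. By Helly's theorem, applied within the affine space, so does a subfamily of at most $\delta+1$ sets. This subfamily must include $Z^+$. □

### 2.2. Nondegenerate Refinements

With values ordered by $\ell$, the pair $(H,w)$ is an LP-type problem in the sense of Sharir and Welzl [20]. A *basis* is a set of constraints whose proper subsets all have smaller values. Its level is the number of constraints whose addition increases its value.

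By Doignon's theorem, a basis of finite value has at most $2^d-1$ elements. A local optimum $p$ equals $w(R)$ whenever $R$ avoids $V(p)$ and contains a basis of value $p$. If $p$ has level at most $k$ and $R$ is a $1/(k+1)$-sample of $H$, this happens with probability at least $e^{-1}(k+1)^{-(2^d-1)}$. This gives the known bound $O(k^{2^d-1})$.

The algorithm of [17] first passes to a *nondegenerate refinement*. This is an LP-type problem on $H$ that preserves all strict inequalities between values and in which distinct bases have distinct values. It then visits all bases of level at most $k$. For integer programs this can be very wasteful.

**Example 2.2.** Let $\Delta=[0,1]^d$, $\delta=2^d-1$, and $j=\lfloor k/\delta\rfloor+1$. For each vertex of the cube except the $\ell$-largest one, take $j$ half-spaces that exclude this vertex and no other.

Choosing one half-space from each of the $\delta$ groups gives a basis. It remains a basis in every refinement, and its level there is at most $|H|-\delta\le k$. Thus every refinement has at least $j^\delta=\Omega(k^{2^d-1})$ bases of level at most $k$, although there are at most $2^d$ local optima.

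We therefore work with the optimal points themselves and do not remove degeneracies.

### 2.3. The Upper Bound

Determining a local optimum exactly may take $2^m-1$ constraints. Far fewer suffice to confine it to a bounded number of hyperplanes.

**Lemma 2.3.** *Let $p$ be a local optimum in dimension $m\ge1$. There is a $B\subseteq H\setminus V(p)$ with $|B|\le2m-1$ such that the lattice points $x\in\mathcal F(B)$ with $\ell(x)\le\ell(p)$ can be covered by at most $36\omega+1$ lattice hyperplanes.*

*Proof.* Put $G=H\setminus V(p)$ and $Q=\{x\in\mathcal F(G):\ell(x)\le\ell(p)\}$. The only lattice point of $Q$ is $p$. Let $v$ minimize $\ell$ over $Q$.

If $\ell(v)=\ell(p)$, Lemma 2.1 gives a set $B$ of at most $m$ constraints such that $\ell\ge\ell(p)$ on $\mathcal F(B)$. Then only $p$ has to be covered.

Otherwise, rescale and shift $\ell$ so that $\ell(v)=-1$ and $\ell(p)=1$. The set $(Q+v)/2$ lies in $Q$ and misses $p$, so it has width at most $\omega$ in a primitive direction $u$. Consequently, the function

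$$
f(x)=\frac{u\cdot(x-p)}{2\omega}
$$

satisfies $|f|\le1$ on $Q$.

Apply Lemma 2.1 within the hyperplane $\ell=0$. It gives $B_1\subseteq G$ with $|B_1|\le m-1$ such that $f\le1$ on $\mathcal F(B_1)\cap\{\ell=0\}$. Let $x\in\mathcal F(B_1)$ and $\tau=|\ell(x)|$. For a suitable $y\in\{p,v\}$, the point $(x+\tau y)/(1+\tau)$ lies in this section. Since $f(y)\ge-1$, we get

$$
f(x)\le1+2|\ell(x)|\qquad\text{for }x\in\mathcal F(B_1). \tag{1}
$$

Next, $f+3\ell\ge-4$ on $Q$. Lemma 2.1 with $Z=\Delta\cap\{\ell\le1\}$ gives $B_2\subseteq G$ with $|B_2|\le m$ such that

$$
f(x)\ge-4-3\ell(x)\qquad\text{for }x\in\mathcal F(B_2)\text{ with }\ell(x)\le1. \tag{2}
$$

Let $B=B_1\cup B_2$, and let $x\in\mathcal F(B)$ have $\ell(x)\le1$. Together, (1) and (2) force $\ell(x)\ge-5$, and hence $-7\le f(x)\le11$. Thus $u\cdot x$ lies in a fixed interval of length $36\omega$. □

*Proof of Theorem 1.2(i).* Let $\Phi_m$ be the supremum of the number of local optima of level at most $k$ in dimension $m$. Then $\Phi_0=1$. Put $C=36\omega+1$.

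For each $R\subseteq H$, list the lattice points of $\mathcal F(R)$ in increasing order of $\ell$. Take the longest initial segment that can be covered by at most $C$ lattice hyperplanes, and fix such a cover. Say that $R$ *catches* the points on these hyperplanes. Any $R$ catches at most $C\Phi_{m-1}$ local optima of level at most $k$.

Let $p$ be a local optimum of level at most $k$, and let $B$ be as in Lemma 2.3. If $B\subseteq R\subseteq H\setminus V(p)$, then $p$ occurs in the list, and the initial segment ending at $p$ can be covered. So $R$ catches $p$. For a $1/(k+1)$-sample $R$, this has probability at least $e^{-1}(k+1)^{-(2m-1)}$. Taking expectations gives

$$
\Phi_m\le eC\,(k+1)^{2m-1}\,\Phi_{m-1}.
$$

The theorem follows, since $\sum_{m=1}^d(2m-1)=d^2$. □

**Remark.** Starting the recurrence from the bound $\Phi_3=O(k^7)$ of Section 2.2 gives the exponent $d^2-2$ for $d\ge3$. This is less than $2^d-1$ for all $d\ge4$.

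### 2.4. The Lower Bound

Call a lattice point $p$ *isolated* if no other lattice point satisfies all the constraints that $p$ satisfies. Such a point is a local optimum for every objective, and $H\setminus V(p)$ is a maximal subsystem with an integer solution.

**Proposition 2.4.** *For all $d,r\ge1$ there is a finite family of closed half-spaces in $\mathbb R^d$ with at least*

$$
(r+1)\prod_{m=2}^d\binom{r+m-1}{m-1}
$$

*isolated lattice points of level exactly $dr$.*

The construction uses $O(r)$ constraints to form about $r^{d-1}$ boxes, each of which has all its lattice points on one hyperplane. On each of these hyperplanes we place a copy of the example from the previous dimension.

*Proof.* For $d=1$, take the constraints $x\le j$ and $x\ge j$ for $j=0,\dots,r$. The points $0,\dots,r$ are isolated and have level $r$.

Let $d\ge2$, and let $H'$ and $P'$ be the constraints and the isolated points in dimension $d-1$. It suffices to carry out the construction for some lattice $\Lambda$ of full rank, which can then be mapped linearly onto $\mathbb Z^d$.

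*The Lattice.* Embed the ring of integers $\mathcal O$ of a totally real number field of degree $d$ in $\mathbb R^d$ by its real embeddings. Then $\mathcal O$ is a lattice, multiplication is coordinatewise, and the identity is $\mathbf1=(1,\dots,1)$. The trace $\operatorname{Tr}x=\sum_i x_i$ takes integer values on $\mathcal O$.

The elements of trace zero form a lattice $\Lambda_0$ spanning the hyperplane $\Pi=\{\operatorname{Tr}x=0\}$. Identify $\mathbb Z^{d-1}$ with $\Lambda_0$, so that $H'$ and $P'$ lie in $\Pi$. Choose a positive integer $N$ such that all coordinates of points of $P'$ have absolute value at most $N/10$, and set

$$
\Lambda=\{x\in\mathcal O:\operatorname{Tr}x\in dN\mathbb Z\}=\Lambda_0+\mathbb Z\,N\mathbf1 .
$$

Let $U$ be the group of units that have positive coordinates and are congruent to $\mathbf1$ modulo $dN\mathcal O$. Multiplication by an element of $U$ preserves the trace modulo $dN$, so it maps $\Lambda$ onto itself. The group $U$ has finite index in the group of all units. By Dirichlet's unit theorem, its coordinatewise logarithms form a lattice $\Gamma$ of full rank in $\Pi$.

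Let $e_1,\dots,e_d$ be the standard basis. By the pigeonhole principle in the compact group $(\Pi/\Gamma)^{d-1}$, there are arbitrarily large $S$ for which some $\varepsilon_1,\dots,\varepsilon_{d-1}\in U$ satisfy

$$
\|\log\varepsilon_j-S(e_j-e_d)\|_\infty\le\frac1{20r}.
$$

Fix such an $S$ with $e^S>2^d$. In particular, $e^S>2d$. Put $\lambda_i(j)=e^{Sj}$ for $i<d$, and $\lambda_d(j)=e^{S(j-r)}$.

Let $I$ be the set of vectors of $d$ nonnegative integers with sum $r$. For $a\in I$ put $\varepsilon^a=\prod_{j<d}\varepsilon_j^{a_j}$. Its logarithm is within $1/20$ of $S(a-re_d)$ in every coordinate, so

$$
0.9\,\lambda_i(a_i)\le(\varepsilon^a)_i\le1.1\,\lambda_i(a_i). \tag{3}
$$

*The Points and Constraints.* Let $P$ consist of the points

$$
p(a,z)=\varepsilon^a(N\mathbf1+z)\in\Lambda,\qquad a\in I,\ z\in P'.
$$

By (3),

$$
0.8\,N\lambda_i(a_i)\le p(a,z)_i\le1.25\,N\lambda_i(a_i). \tag{4}
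$$

Write $\varepsilon^{-a}$ for the inverse of $\varepsilon^a$. If $b\in I$ differs from $a$, then $b_i>a_i$ for some $i$. By (3) and (4), the $i$th coordinate of the positive vector $\varepsilon^{-a}p(b,z)$ is at least $(0.8/1.1)e^SN>dN$. Hence

$$
\operatorname{Tr}\bigl(\varepsilon^{-a}p(b,z)\bigr)=dN\ \text{ if }b=a,\qquad
\operatorname{Tr}\bigl(\varepsilon^{-a}p(b,z)\bigr)>dN\ \text{ if }b\ne a. \tag{5}
$$

In particular, the points are distinct, and $|P|=\binom{r+d-1}{d-1}|P'|$.

We use three kinds of constraints.

- **(A)** $x_i\ge\gamma$ for $1\le i\le d$, where $\gamma>0$ is smaller than every coordinate of every point of $P$.
- **(B)** $x_i\le\frac32N\lambda_i(j)$ for $1\le i\le d$ and $0\le j\le r$.
- **(C)** For each $a\in I$ and each constraint $f\le0$ of $H'$, where $f$ is affine on $\Pi$, the constraint
$$
f\Bigl(y-\frac{\operatorname{Tr}y}{d}\mathbf1\Bigr)\le\mu\,(\operatorname{Tr}y-dN),\qquad\text{where } y=\varepsilon^{-a}x.
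$$

By (5), we can take $\mu$ so large that the constraints (C) indexed by $a$ hold at all points $p(b,z)$ with $b\ne a$. At $p(a,z)$ they reduce to $f(z)\le0$.

*Verification.* By (4), the point $p(a,z)$ violates a constraint (B) exactly when $j<a_i$. It thus violates $r$ constraints (B), $(d-1)r$ constraints (C), and no constraint (A). Its level is $dr$.

Suppose that $x\in\Lambda$ satisfies (A) and the constraints (B) with $j=a_i$. By (3), all coordinates of $y=\varepsilon^{-a}x\in\Lambda$ lie strictly between $0$ and $2N$. Its trace is a multiple of $dN$, and therefore

$$
\operatorname{Tr}(\varepsilon^{-a}x)=dN. \tag{6}
$$

So $y=N\mathbf1+z'$ with $z'\in\Lambda_0$. If $x$ also satisfies the constraints (C) that $p(a,z)$ satisfies, then $z'$ satisfies every constraint of $H'$ that $z$ does. Since $z$ is isolated, $z'=z$ and $x=p(a,z)$. □

*Proof of Theorem 1.2(ii).* We may assume $k\ge d$. Apply Proposition 2.4 with $r=\lfloor k/d\rfloor$, and take a box containing the isolated points. □

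The box contains finitely many lattice points, so each half-space can be replaced by a rational one containing the same ones. Thus the examples can be given by integer data.

## 3. Finding the Best Lattice Point

In this section the constraints are half-spaces and $\Delta$ is a polytope, all given by integer inequalities. We replace each inequality $a\cdot x\le b$ by $a\cdot x\le b+\frac12$. This changes nothing for lattice points, and afterward none of them lies on a bounding hyperplane of $H$ or on the boundary of $\Delta$. We repeat this normalization whenever we restrict to a lattice hyperplane, and we discard constraints that become constant there.

A *minimizer* is a lattice point of $\Delta$ with the smallest possible level. If $p$ is a minimizer, then

$$
|V(p)\setminus V(y)|\le|V(y)\setminus V(p)|\qquad\text{for every }y\in\Delta\cap\mathbb Z^m. \tag{7}
$$

So a lattice point that satisfies most of the constraints satisfied by $p$ reveals most of $V(p)$. Local optima in general do not have this property.

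### 3.1. Inscribed Ellipsoids

**Lemma 3.1.** *Let $K\subset\mathbb R^m$ be a full-dimensional polytope, and let $C$ be a closed convex set meeting its interior. Among the ellipsoids contained in $K$ and centered in $C$, there is a unique one of largest volume, $E=E(K,C)$. If $v$ is its center, then*

$$
K\cap C\subseteq v+2m(E-v).
$$

*Proof.* Write a possibly degenerate ellipsoid as $x+M\mathbb B$, where $\mathbb B$ is the unit ball and $M$ is symmetric and positive semidefinite. The admissible pairs $(x,M)$ form a compact convex set, and $\log\det M$ is strictly concave. So an optimum exists, and all optimal ellipsoids are translates of one another. After an affine change of coordinates, one of them is $\mathbb B$.

Suppose that $z+\mathbb B$ is also optimal, with $z\ne0$. The convex hull of the two balls contains an ellipsoid centered at $z/2\in C$ with semiaxes $1+\|z\|/2,1,\dots,1$. This is a contradiction.

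Now let $z\in K\cap C$ have norm $\zeta\ge1$. The segment from $-z/\zeta$ to $z$ is a degenerate ellipsoid in $K$. Its center lies between $0$ and $z$, hence in $C$, and its matrix $M'$ has trace $(\zeta+1)/2$. The derivative of $\log\det((1-\theta)\mathrm{Id}+\theta M')$ at $\theta=0$ is $(\zeta+1)/2-m$. By optimality it is not positive, so $\zeta\le2m-1$. □

Put $D=m(m+3)/2$, the dimension of the space of pairs $(x,M)$. The expectation bounds below are cases of the sampling lemma [9], [14].

**Lemma 3.2.** *Let $G$ be a finite family of half-spaces, and let $R$ be a $\rho$-sample of $G$.*

(i) *Fix a polytope $K$ whose interior meets $\bigcap G$. Every $W\subseteq G$ contains a set $B$ of at most $m$ constraints such that $E(K,\bigcap W')=E(K,\bigcap W)$ whenever $B\subseteq W'\subseteq W$. The center of $E(K,\bigcap R)$ violates at most $m(1-\rho)/\rho$ constraints of $G$ in expectation.*

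(ii) *Fix a closed convex set $C$ meeting the interior of $\mathcal F(G)$. The expected number of constraints of $G$ that do not contain $E(\mathcal F(R),C)$ is at most $D(1-\rho)/\rho$.*

*Proof.* In (i), the maximum of $\log\det M$ subject to $x+M\mathbb B\subseteq K$ is a concave function of $x\in\operatorname{int}K$. Lemma 2.1 and uniqueness of the optimum give the set $B$, of size at most $\delta=m$. In (ii), the same argument in the space of pairs $(x,M)$ gives a determining set of size at most $\delta=D$.

In either case, call $h\in R$ *essential* if its removal changes the ellipsoid. An essential constraint belongs to the determining set, so there are at most $\delta$ of them. For each $h\in G$,

$$
\Pr[h\text{ is violated by the optimum for }R]=\frac{1-\rho}{\rho}\Pr[h\text{ is essential in }R].
$$

Summing over $h$ finishes the proof. □

### 3.2. Two Sampling Steps

Call a compact convex set *wide* if its width exceeds $2m\omega$ in every primitive integer direction. By the flatness theorem, every copy of a wide set scaled by $1/(2m)$ and translated contains a lattice point.

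Let $p$ be a minimizer of level at most $s$, where $s\ge1$, and let $G=H\setminus V(p)$. The algorithm is governed by the number of constraints that must be deleted from $G$ to make its feasible region wide. If $t$ deletions suffice, we can find a small set containing all but $O(t)$ constraints of $V(p)$. If fewer than $t$ deletions do not suffice and $p$ has level $O(t)$, we can find a hyperplane through $p$.

*Trials.* A *trial* draws two independent $1/(2s)$-samples $R,R'$ of $H$. It is abandoned if $\bigcap R'$ misses the interior of $\mathcal F(R)$. Otherwise it returns

$$
A=\Bigl\{h\in H:\ E\bigl(\mathcal F(R),\textstyle\bigcap R'\bigr)\not\subseteq h\Bigr\}.
$$

For an integer $t\ge0$ we write $\bar t=\max(t,1)$.

**Lemma 3.3.** *Suppose that $\mathcal F(G\setminus X)$ is wide for some $X\subseteq G$ with $|X|=t\le s$. With probability at least $\frac1{32}\bigl(\bar t/(2s)\bigr)^m$, a trial returns a set $A$ with*

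$$
|A|\le(8D+2)s\qquad\text{and}\qquad|V(p)\setminus A|\le(4m+1)t. \tag{8}
$$

*Proof.* Put $G_0=G\setminus X$ and $Q=\mathcal F(G_0)$. Since $|H\setminus G_0|\le2s$, both samples lie in $G_0$ with probability at least $(1-1/(2s))^{4s}\ge1/16$. We condition on this event, under which they are independent $1/(2s)$-samples of $G_0$.

Generate $R'$ in two stages: take a $1/\bar t$-sample $W$ of $G_0$, and then a $\bar t/(2s)$-sample of $W$. The point $p$ is interior to $Q$, so $E=E(\mathcal F(R),\bigcap W)$ is defined. Let $v$ be its center.

By Lemma 3.2(i) with $R$ fixed, $v$ violates at most $m(\bar t-1)\le mt$ constraints of $G_0$ in expectation. By Lemma 3.2(ii) with $W$ fixed, the expected number of constraints of $G_0$ not containing $E$ is at most $2Ds$. By Markov's inequality, with probability at least $1/2$ these two numbers are at most $4mt$ and $8Ds$, respectively.

Given such $R$ and $W$, the set $R'$ contains the determining set of Lemma 3.2(i) with probability at least $(\bar t/(2s))^m$. In that case the trial computes exactly $E$, and $|A|\le8Ds+2s$.

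It remains to check the second inequality in (8). Since $Q\subseteq\mathcal F(R)\cap\bigcap W$, Lemma 3.1 gives

$$
v+\frac{Q-v}{2m}\subseteq E.
$$

As $Q$ is wide, the left-hand side contains a lattice point $y$. It lies in $E\subseteq\Delta$, so $V(y)\subseteq A$. It also lies on a segment from $v$ to a point of $Q$, so it satisfies each constraint of $G_0$ that $v$ satisfies. Therefore $|V(y)\setminus V(p)|\le t+4mt$, and (7) yields

$$
|V(p)\setminus A|\le|V(p)\setminus V(y)|\le(4m+1)t. \qquad\square
$$

*The Hyperplane Step.* This step has a parameter $t\ge1$. Draw a $\rho$-sample $R$ of $H$ with $\rho=2D/(2D+t)$. If $\mathcal F(R)$ is full-dimensional, compute $J=E(\mathcal F(R),\mathbb R^m)$ and its center $v$. If $J$ has width at most $2m\omega$ in a primitive direction $u$, return the lattice hyperplanes $u\cdot x=c$ that meet $v+2m(J-v)$. There are at most $4m^2\omega+1$ of them. In all other cases return nothing.

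Put $\beta=4m+2$. In the next lemma, $p$ need not be a minimizer and may lie on the boundary of the domain.

**Lemma 3.4.** *Let $\Delta$ be full-dimensional, let $p\in\Delta$ be a lattice point of level at most $\beta t$, and let $G=H\setminus V(p)$. Suppose that $\mathcal F(G\setminus X)$ is not wide for any $X\subseteq G$ with $|X|<t$. Then the hyperplane step returns a hyperplane through $p$ with probability at least $\frac12e^{-2D\beta}$.*

*Proof.* The constraints of $G$ contain a neighborhood of $p$, so $\mathcal F(G)$ is full-dimensional. The sample avoids $V(p)$ with probability at least $(1+2D/t)^{-\beta t}\ge e^{-2D\beta}$. Condition on this.

Let $X$ be the set of constraints of $G$ not containing $J$. By Lemma 3.2(ii), its expected size is at most $t/2$, so $|X|<t$ with probability at least $1/2$. Then $J\subseteq\mathcal F(G\setminus X)$ is not wide, and a direction $u$ is found. Finally, $p\in\mathcal F(R)\subseteq v+2m(J-v)$ by Lemma 3.1. □

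### 3.3. The Algorithm

The two steps are joined by the cutting theorem of Chazelle and Friedman [8]. Given $\nu\ge1$ hyperplanes in $\mathbb R^m$ and $r\ge1$, it provides a cover of $\mathbb R^m$ by $O(r^m)$ closed, full-dimensional, possibly unbounded simplices, such that the interior of each meets at most $\nu/r$ of the hyperplanes. Their two-round sampling construction takes $O(\nu r^m)$ expected operations. For $r>\nu$ one triangulates the whole arrangement.

**Proposition 3.5.** *For each $m\le d$ there are a constant $c_m>0$ and a randomized algorithm with the following properties. Given an instance in $\mathbb R^m$ and an integer $s\ge0$, it lists $O((s+1)^{2m})$ lattice points of $\Delta$. For every minimizer $p$ of level at most $s$, with probability at least $c_m$ the list contains a point $q$ with $V(q)=V(p)$.*

*If $\Delta$ is given by $O(1)$ inequalities, $|H|\le n$, and all coefficients have at most $L$ bits, the expected running time is $O(n(s+1)^{2m})L^{O(1)}$.*

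*Proof.* If $m=0$, list the point of $\Delta$, if there is one. If $s=0$, list a lattice point of $\mathcal F(H)$, if there is one. Otherwise carry out both of the following steps.

1. Run the hyperplane step with parameter $s+1$. Recurse on each returned hyperplane with level bound $s$.

2. For each $t=0,1,\dots,s$, make $\lceil(2s/\bar t)^m\rceil$ independent trials. For each returned set $A$ with $|A|\le(8D+2)s$, cover $\Delta$ by $O((s/\bar t)^m)$ simplices, such that the interior of each meets at most $t$ bounding hyperplanes of $A$.

   For each simplex $\sigma$, form the instance $(\Delta\cap\sigma,H_\sigma)$. Here $H_\sigma$ arises from $H$ by omitting those constraints of $A$ whose boundaries miss the interior of $\sigma$.

   - If $t=0$, list a lattice point of $\Delta\cap\sigma$ that satisfies $H_\sigma$, if there is one.
   - If $t\ge1$, run the hyperplane step on this instance with parameter $t$. Recurse on its restriction to each returned hyperplane with level bound $\beta t$.

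*Correctness.* Fix a minimizer $p$ of level at most $s$, and put $G=H\setminus V(p)$. Let $t$ be the least size of a set $X\subseteq G$ for which $\mathcal F(G\setminus X)$ is wide, with $t=\infty$ if there is no such set.

If $t>s$, then by Lemma 3.4, Step 1 finds a hyperplane through $p$ with constant probability. The point $p$ is still a minimizer there, and induction applies.

Let $t\le s$. By Lemma 3.3, with probability at least $1-e^{-1/32}$ one of the trials for this value of $t$ returns a set $A$ satisfying (8). Let $\sigma$ be a simplex of its cover containing $p$.

No lattice point lies on a bounding hyperplane of $H$. Hence each omitted constraint is either satisfied by all lattice points of $\sigma$ or violated by all of them. It follows that $p$ is a minimizer for $(\Delta\cap\sigma,H_\sigma)$, and that it suffices to find a lattice point of $\Delta\cap\sigma$ with the same violated constraints in $H_\sigma$. The level of $p$ in this instance is at most

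$$
t+(4m+1)t=\beta t.
$$

If $t=0$, this level is zero, and the point listed for $\sigma$ is as required.

Suppose $t\ge1$. The domain $\Delta\cap\sigma$ is full-dimensional, since $p$ is interior to $\Delta$. Every omitted constraint of $G$ contains $\sigma$. Thus, for $X\subseteq G\cap H_\sigma$,

$$
\Delta\cap\sigma\cap\bigcap\bigl((G\cap H_\sigma)\setminus X\bigr)\subseteq\mathcal F(G\setminus X).
$$

By the choice of $t$, the right-hand side is not wide when $|X|<t$. So Lemma 3.4 gives a hyperplane through $p$ with constant probability, and induction applies again.

*Length of the List.* Let $\Psi_m(s)$ bound the number of trials, simplices, hyperplane steps, and listed points, including those in recursive calls. We have $\Psi_0(s)=O(1)$. For $m,s\ge1$, induction gives

$$
\Psi_m(s)=O\Bigl(\Psi_{m-1}(s)+s^{2m}+\sum_{t=1}^s\Bigl(\frac st\Bigr)^{2m}\Psi_{m-1}(\beta t)\Bigr)
=O\Bigl(s^{2m}\sum_{t=1}^s t^{-2}\Bigr)=O(s^{2m}).
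$$

*Running Time.* Each item counted by $\Psi_m$ costs $O(n)L^{O(1)}$ in expectation. For the linear and integer feasibility tests this follows from [9] and [16]. The cost of a cutting is $O(n)$ operations for each of the $O((s/\bar t)^m)$ simplices allowed for it.

Computing an ellipsoid is an LP-type problem of dimension at most $D$, which takes $O(n)$ expected primitive operations [20]. Each primitive is a semialgebraic problem of constant size and can be solved exactly in time $L^{O(1)}$ [6].

In the hyperplane step it is enough to find the narrowest integer direction of $J$ up to a constant factor, since this only increases the number of hyperplanes by a constant factor. Basis reduction for a rational approximation of $J$ does this, as in [16]. The recursion has depth at most $d$ and each cutting uses two rounds, so all numbers have $L^{O(1)}$ bits. □

*Proof of Theorem 1.1.* Replace the objective by an integer linear function $\ell$ with $O(L)$-bit coefficients that refines it and is injective on the lattice points of the box $\Delta$.

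To test a threshold $\theta$, apply Proposition 3.5 with $s=k$ to the domain $\Delta\cap\{\ell\le\theta\}$, and compute the level of every listed point. If this domain contains a lattice point of level at most $k$, its minimizers have level at most $k$, and one of them is found with probability at least $c_d$. If it contains no such point, none is reported.

Binary search needs $O(L)$ thresholds. Repeating each test $O(\log(L+1))$ times makes the total error probability at most $1/3$. □

*Proof of Theorem 1.3.* Replace $\Delta$ by the convex hull of its lattice points, and each constraint by a rational one containing the same lattice points of $\Delta$. Apply Proposition 3.5 with $s=k$. Each set to be counted is represented in the list with probability at least $c_d$, and the list has length $O(k^{2d})$. This proves the upper bound.

For the lower bound, take $r=\lfloor k/d\rfloor$, $\Delta=[0,r]^d$, and the constraints $x_i\le j$ and $x_i\ge j$ for $1\le i\le d$ and $0\le j\le r$. All $(r+1)^d$ lattice points have level $dr$, and their sets of violated constraints are distinct. □

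### 3.4. Doignon's Theorem with Tolerance

*Proof of Corollary 1.4.* Let $H$ be an inclusion-minimal family for which all lattice points have level greater than $k$. By minimality, each $h\in H$ is violated by some lattice point of level exactly $k+1$. Choose one such point for each $h$, and a box containing them. These points are minimizers, and their sets of violated constraints cover $H$.

For half-spaces, Theorem 1.3 gives $|H|\le(k+1)\cdot O(k^{2d})$. For convex sets, note that if $q$ is a minimizer, then the local optimum $w(H\setminus V(q))$ violates exactly the same constraints. So Theorem 1.2(i) gives $|H|=O(k^{d^2+1})$.

For the lower bound, use the construction of Section 2.4 with $r=k$, $P'=\{0\}$, $H'=\emptyset$, and $N=1$. Take each constraint (A) $k+1$ times and each constraint (B) once. For each $a\in I$ add the constraint

$$
h_a:\quad\operatorname{Tr}(\varepsilon^{-a}x)\ge2d.
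$$

We claim that every $x\in\Lambda$ has level greater than $k$. We may assume that $x$ satisfies (A), and that the numbers $b_i$ of constraints (B) it violates in coordinate $i$ have sum at most $k$. Then $0<x_i\le\frac32\lambda_i(b_i)$. If $\sum_i b_i<k$, we get

$$
0<\prod_i x_i\le(3/2)^de^{-S}<1.
$$

This is impossible, because the product is the norm of an algebraic integer. Hence $b\in I$, and by (6) the point $x$ also violates $h_b$. This proves the claim.

The lattice point $\varepsilon^a$ violates $k$ constraints (B) and the constraint $h_a$. It satisfies every other $h_b$, by (5) and because traces on $\Lambda$ are multiples of $d$. So any subfamily for which all lattice points have level greater than $k$ must contain all $\binom{k+d-1}{d-1}$ constraints $h_a$. □

## 4. Discussion

Over the reals, the worst-case numbers of maximal and of maximum feasible subsystems omitting at most $k$ half-spaces both have order $k^d$. Over the integers they differ: the first has an exponent quadratic in $d$, and the second an exponent linear in $d$.

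We have not determined either exponent exactly. The first lies between $d(d-1)/2+1$ and $d^2$, and the second between $d$ and $2d$. Even in the plane, we know only that the worst-case number of local optima is between $\Omega(k^2)$ and $O(k^3)$.

The exponent $2d$ comes from two factors of $(s/t)^m$ in Step 2, one for finding the set $A$ and one for locating $p$ in its arrangement. If they could be merged into one, Theorem 1.3 would become tight.

The combinatorial part of Section 3 depends on linearity of the constraints through the cutting. We do not know whether Theorem 1.3 holds for convex constraints with an exponent linear in $d$. It would also be interesting to obtain the running time of Theorem 1.1 deterministically.
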